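\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathbb{I}}

\title{Local dependence measures: a short proof of consistency\\ and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hu and Leeuwenkamp (2023) estimate their local dependence measure $\iota$ by solving an equation in the empirical beta copula. Their main theorem says that the estimator is consistent and asymptotically normal, point-wise and uniformly. Its proof imports the limit theory of the empirical copula and of its beta smoothing, and it assumes that the solution is a Hadamard differentiable functional. We derive the theorem from the classical Glivenko--Cantelli and Donsker theorems by one first-order expansion, which treats ranking, smoothing and root finding together. Our hypotheses are explicit and are implied by the original ones. We also obtain the limit in the case they exclude, and asymptotic normality for their second measure $\delta$.
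\end{abstract}

\noindent\textbf{\textit{Keywords---}} Dependence measure, CoVaR, Empirical beta copula, Weak convergence\\
\textbf{\textit{JEL---}} C14, C58\\
\textbf{\textit{AMS 2020 subject Classification---}} 62G20, 62G30, 62H12, 62H20

\section{Introduction}\label{Sec:intro}

A correlation says little about whether two assets fall together in a crisis. It pools gains with losses, and it changes when returns are transformed non-linearly. For this reason \citet{HL} introduced two local measures of dependence, $\iota$ and $\delta$, built on the copula form of the CoVaR.\footnote{For this form see \citet{MS} and \citet{BDJ}. The estimator comes from \citet{Lee}. Estimation at levels that move into the tail as the sample grows is a different problem, treated by \citet{NZZ} and \citet{WLL}.} Their estimator ranks the data, smooths the ranks and solves an equation. Their main theorem is that the resulting estimate of $\iota$ is consistent and asymptotically normal.

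The existing proof handles these three operations one after another, starting from Donsker's theorem. Ranking is covered by the limit theorem for the empirical copula. That theorem rests on an approximation of the quantile process \citep[Proposition 3.1]{Seg}, or on Hadamard differentiability of inversion and composition \citep[Theorem 2.4]{BV}. Smoothing is covered by separate bounds for a stochastic term and a bias term \citep[Propositions 3.1 and 3.4]{SST}. Root finding needs one more differentiability statement, which Hu and Leeuwenkamp assume. Consistency has its own chain, through \citet{Deh} and \citet[Proposition 2.8]{SST}. Later work on smooth copula estimators also passes through the empirical copula process \citep{KY,KM}, and we know of no more direct proof.\\

\noindent The contribution of this paper is a proof that needs none of these intermediate results. Each of the three operations only moves the point at which the ordinary empirical distribution function is evaluated. Once the tangent plane is subtracted from the copula, such a move has no first-order effect. The subtraction can be carried out exactly, because the margins of a ranked sample are known. The result is the single identity \eqref{eq:key}, whose remainder is bounded by the Cauchy--Schwarz inequality.

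Several ingredients are borrowed. The binomial representation of the empirical beta copula is due to \citet{SST}. Subtracting a linear term to remove the effect of a nuisance parameter goes back to \citet{Ney}. Absorbing a remainder into the estimation error is standard for estimating equations \citep{Hub}. Like \citet{BV}, we keep the deterministic part of the argument apart from the probabilistic part. What we add is the identity that does the work of the whole chain.\\

\noindent Section \ref{Sec:theory} recalls the measures. Section \ref{Sec:method} describes the estimator and uses a test case to settle the meaning of uniformity. Section \ref{Sec:res} states the results and Section \ref{Sec:conc} concludes. The proofs are in the Appendix, where Sections \ref{App:beta} and \ref{App:main} contain the entire proof of the main theorem.

\section{Theory}\label{Sec:theory}

\subsection{Copula}

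Let $(X,Y)$ have continuous marginal distribution functions $F_X,F_Y$. Its copula $C$ is the distribution function of $(U,V)=(F_X(X),F_Y(Y))$. Every copula is nondecreasing in each argument and satisfies
\begin{equation}\label{eq:lip}
|C(x,y)-C(u,v)|\le |x-u|+|y-v|.
\end{equation}
It lies between the countermonotonic copula $W(u,v)=\max(u+v-1,0)$ and the comonotonic copula $M(u,v)=\min(u,v)$; see \citet{Nel}. We write $\bar C(u,v)=1-u-v+C(u,v)$.

\subsection{Copulas and the CoVaR}

\begin{definition}
For levels $\alpha,\beta\in(0,1)$, let $\omega$ be the largest and $\gamma$ the smallest solution of
\begin{equation}\label{eq:roots}
C(\alpha,\omega)=\alpha\beta,\qquad \bar C(\alpha,\gamma)=(1-\alpha)(1-\beta).
\end{equation}
With $Q=F_Y^{-1}$, the lower and upper CoVaR of $Y$ given $X$ are $Q(\omega)$ and $Q(\gamma)$.
\end{definition}

\noindent The bounds $W\le C\le M$ give $\alpha\beta\le\omega\le1-\alpha+\alpha\beta$. In particular $(\alpha,\omega)$ is an interior point of the unit square. We usually leave the dependence on $(\alpha,\beta)$ out of the notation.

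\subsection{Dependence measures}

\subsubsection{Definitions}

\begin{definition}[\citealp{HL}]
The lower tail measures of $Y$ given $X$ are
\[
\iota^L=\psi(\omega-\beta),\qquad \delta^L=\phi(p),\qquad p=(\omega,\ \beta,\ \alpha\beta,\ 1-\alpha+\alpha\beta),
\]
where $t^+=\max(t,0)$ and
\[
\psi(t)=\frac{(-t)^+}{(1-\alpha)\beta}-\frac{t^+}{(1-\alpha)(1-\beta)},\qquad
\phi(w,y,s,t)=\frac{(Q(y)-Q(w))^+}{Q(y)-Q(s)}-\frac{(Q(w)-Q(y))^+}{Q(t)-Q(y)}.
\]
The upper tail measures are
\[
\iota^U=\frac{(\gamma-\beta)^+}{\alpha(1-\beta)}-\frac{(\beta-\gamma)^+}{\alpha\beta},\qquad
\delta^U=-\phi(\gamma,\ \beta,\ \beta-\alpha\beta,\ \alpha+\beta-\alpha\beta).
\]
\end{definition}

\noindent Since $F_Y$ is continuous, $Q$ is strictly increasing and all denominators are positive. The copula of $(-X,-Y)$ is $\bar C(1-u,1-v)$, so the two tails are related by
\begin{equation}\label{eq:reflect}
\gamma_{\alpha,\beta}(Y\mid X)=1-\omega_{1-\alpha,1-\beta}(-Y\mid -X),\qquad
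\iota^U_{\alpha,\beta}(Y\mid X)=\iota^L_{1-\alpha,1-\beta}(-Y\mid -X).
\end{equation}
When $Q$ is continuous, $\delta^U$ and $\delta^L$ are related in the same way as $\iota^U$ and $\iota^L$.

\subsubsection{Properties}\label{Ssec:prop}

Hu and Leeuwenkamp list seven properties of $\iota$. With all equalities understood to hold at every level, they are:
\begin{enumerate}
\item $\iota$ increases with the copula.
\item $\iota$ lies in $[-1,1]$, and the values $-1$, $0$ and $1$ characterize $W$, independence and $M$.
\item Strictly increasing transformations of $X$ and $Y$ leave $\iota$ unchanged.
\item Exchanging $X$ and $Y$ leaves $\iota$ unchanged exactly when $C$ is symmetric.
\item $\iota^L_{\alpha,\beta}=\iota^U_{1-\alpha,1-\beta}$ exactly when $C$ is radially symmetric.
\item $\iota$ is local: it is determined by $C$ near the solution of \eqref{eq:roots}.
\item The estimator of $\iota$ is consistent and asymptotically normal.
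\end{enumerate}
The first six follow from the definition in a few lines (Section \ref{App:struct}). The seventh is the main theorem.

\section{Methodology}\label{Sec:method}

\subsection{Estimation}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and put $(U_i,V_i)=(F_X(X_i),F_Y(Y_i))$. After discarding a null set, these points lie in $(0,1)^2$, have no ties in either coordinate, and have the same ranks $R_{i1},R_{i2}$ as the data. The empirical beta copula is
\[
\hat C(u,v)=\frac1n\sum_{i=1}^nF_{n,R_{i1}}(u)\,F_{n,R_{i2}}(v),\qquad F_{n,r}(u)=\mathbb P(\mathrm{Bin}(n,u)\ge r).
\]
Here $F_{n,r}$ is also the $\mathrm{Beta}(r,n+1-r)$ distribution function. Replacing $C$ by $\hat C$ in the definitions gives $\hat\omega,\hat\gamma,\hat\iota^L,\hat\iota^U$. Replacing in addition $Q$ by the empirical quantile function gives $\hat\delta^L,\hat\delta^U$, which we set to zero if a denominator vanishes.

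Define
\[
H_n(x,y)=\frac1n\sum_{i=1}^n\I(U_i\le x,\ V_i\le y),\qquad B_n=\sqrt n\,(H_n-C).
\]
We write $\rightsquigarrow$ for weak convergence and use three textbook theorems. None of them concerns ranks or smoothing, and all three also underlie the original proof.
\begin{enumerate}
\item \emph{Glivenko--Cantelli} \citep[Part 2]{VW}: $\|H_n-C\|_\infty\to0$ almost surely.
\item \emph{Donsker} (same source): $B_n\rightsquigarrow B$ in $\ell^\infty([0,1]^2)$, where $B$ is centred Gaussian with continuous paths and $\cov(B(x,y),B(u,v))=C(x\wedge u,y\wedge v)-C(x,y)C(u,v)$.
\item \emph{Extended continuous mapping} \citep[Theorem 18.11]{vdV}: let $g_n$ map the set of possible values of $B_n$ into a metric space, and let $g$ be a continuous map from the continuous functions on $[0,1]^2$ into that space. Suppose that $g_n(h_n)\to g(h)$ along every subsequence on which $h_n$ tends uniformly to a continuous $h$. Then $g_n(B_n)\rightsquigarrow g(B)$.
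\end{enumerate}

\subsection{Test Case}\label{Ssec:test}

Hu and Leeuwenkamp do not specify the set of levels on which convergence is uniform. It cannot be all of $(0,1)^2$, even for the polynomial copula
\[
C(u,v)=uv\bigl(1+\tfrac12(1-u)(1-v)\bigr),
\]
which has a positive density and satisfies $C(u,v)>uv$ throughout the open square.

The function $v\mapsto C(\alpha,v)/\alpha$ has slope at most $3/2$. Hence the values of $\omega$ at $\beta=1/4$ and $\beta=3/4$ are at least $1/3$ apart. Now fix the sample and let $\alpha\downarrow0$. Then $\hat C(\alpha,v)/\alpha\to F_{n,r}(v)$, where $r$ is the $Y$-rank of the observation with the smallest $X$. The two values of $\hat\omega$ therefore tend to the quartiles of $F_{n,r}$. This law has variance below $1/(4n)$, so by Chebyshev's inequality its quartiles are at most $2/\sqrt n$ apart. Both slopes of $\psi$ are below $-1$, and so for every sample
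\[
\sup_{(0,1)^2}|\hat\iota^L-\iota^L|\ \ge\ \sup_{(0,1)^2}|\hat\omega-\omega|\ \ge\ \frac16-\frac1{\sqrt n}.
\]
As is usual for quantiles, uniformity will therefore refer to compact sets of levels.

\section{Results}\label{Sec:res}

Let $K\subset(0,1)^2$ be any compact set of levels $(\alpha,\beta)$. Taking a single point gives the point-wise statements. We use two conditions.
\begin{itemize}
\item[(U)] For each $(\alpha,\beta)\in K$, the equation $C(\alpha,v)=\alpha\beta$ has only one solution.
\item[(D)] For each $(\alpha,\beta)\in K$, the copula is continuously differentiable near $(\alpha,\omega)$, and $\partial_2C(\alpha,\omega)>0$. If $K$ is a single point, differentiability at $(\alpha,\omega)$ may replace continuous differentiability near it.
\end{itemize}
The solutions in (U) form an interval, so (D) implies (U). Under (D) put
\[
a=\partial_1C(\alpha,\omega),\qquad b=\partial_2C(\alpha,\omega),\qquad
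Z=-\frac{B(\alpha,\omega)-aB(\alpha,1)-bB(1,\omega)}{b}.
\]
Then $a,b\in[0,1]$, and $Z$ is a centred Gaussian process on $K$ with
\begin{equation}\label{eq:var}
\var Z=b^{-2}\var\bigl[(\I(U\le\alpha)-b)(\I(V\le\omega)-a)\bigr].
\end{equation}

\begin{theorem}\label{Th:main}\leavevmode
\begin{enumerate}
\item Under \textup{(U)}, $\hat\omega\to\omega$ and $\hat\iota^L\to\iota^L$ uniformly on $K$, almost surely.
\item Under \textup{(D)}, $\sqrt n\,(\hat\omega-\omega)\rightsquigarrow Z$ in $\ell^\infty(K)$.
\item Under \textup{(D)}, if $C(\alpha,\beta)\ne\alpha\beta$ throughout $K$, then in $\ell^\infty(K)$
\[
\sqrt n\,(\hat\iota^L-\iota^L)\rightsquigarrow-\frac Z\kappa,\qquad
\kappa=\begin{cases}(1-\alpha)\beta&\text{if }\omega<\beta,\\(1-\alpha)(1-\beta)&\text{if }\omega>\beta.\end{cases}
\]
If instead $C(\alpha,\beta)=\alpha\beta$ throughout $K$, the limit is $\psi(Z)$.
\item The estimators satisfy \eqref{eq:reflect} exactly. Hence parts 1--3, applied to $(-X,-Y)$ at the levels $(1-\alpha,1-\beta)$, give the same conclusions for $1-\hat\gamma$ and $\hat\iota^U$.
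\end{enumerate}
\end{theorem}

\noindent Hu and Leeuwenkamp also exclude $C(\alpha,\beta)=\alpha\beta$ from their normality statement, and part 3 shows that the exclusion is needed. At such a level the indicators in \eqref{eq:var} are independent, so $\var Z>0$. For $\beta\ne1/2$ the limit $\psi(Z)$ then has median zero and nonzero mean, and it is not normal.

The original hypotheses are phrased differently from ours. They require continuous partial derivatives of $C$ away from the four corners. They also require that $\omega$, as a functional of the copula in the supremum norm, be continuous (for consistency) or Hadamard differentiable (for normality). The next proposition shows that these hypotheses imply (U) and (D) on every $K$, so Theorem \ref{Th:main} contains the original theorem. Its last part shows that reading the hypotheses uniformly over the whole square would add no cases. The proposition is not used in the proof of the theorem.

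\begin{proposition}\label{Prop:hyp}
Fix $(\alpha,\beta)$ and regard $\omega$ as a functional on the set of copulas.
\begin{enumerate}
\item If it is continuous at $C$, then $C(\alpha,v)=\alpha\beta$ has only one solution.
\item If it is Hadamard differentiable at $C$ and $\partial_2C(\alpha,\omega)$ exists, then $\partial_2C(\alpha,\omega)>0$.
\item The map that sends a copula to the whole function $\omega\in\ell^\infty((0,1)^2)$ is nowhere continuous.
\end{enumerate}
\end{proposition}

\noindent For $\hat\delta$, Hu and Leeuwenkamp state consistency only, because they expect a ratio of normal variables in the limit. However, the denominators converge to nonzero constants, and the limit is Gaussian.

\begin{corollary}\label{Cor:delta}
If \textup{(U)} holds and $Q$ is continuous on $(0,1)$, then $\hat\delta^L\to\delta^L$ uniformly on $K$, almost surely. If \textup{(D)} holds, $Q$ is continuously differentiable on $(0,1)$ and $C(\alpha,\beta)\neq\alpha\beta$ throughout $K$, then in $\ell^\infty(K)$
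\[
\sqrt n\,(\hat\delta^L-\delta^L)\rightsquigarrow\partial_1\phi(p)\,Z-\sum_{j=1}^4\partial_j\phi(p)\,B(1,p_j).
\]
The statements for $\hat\delta^U$ are obtained by reflection.
\end{corollary}

\section{Conclusion}\label{Sec:conc}

The limit theory of $\hat\iota$ follows from one expansion of the copula at $(\alpha,\omega)$. It requires no limit theorem for an empirical copula, no separate bias estimate and no functional derivative. At a single pair of levels it needs differentiability of the copula at one point only. Independence of the observations enters only through the absence of ties and the Glivenko--Cantelli and Donsker theorems. The proof therefore also covers stationary return series for which these hold, with $B$ replaced by the corresponding continuous Gaussian limit and \eqref{eq:var} changed accordingly.

\section{Appendix}

\subsection{Empirical beta copula}\label{App:beta}

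Fix the sample and the levels. The function $v\mapsto\hat C(\alpha,v)$ increases continuously and strictly from $0$ to $n^{-1}\sum_rF_{n,r}(\alpha)=\alpha$. Hence $\hat\omega$ exists and is unique.

Draw independent $S\sim\mathrm{Bin}(n,\alpha)$ and $T\sim\mathrm{Bin}(n,\hat\omega)$, and consider the order statistics
\[
\xi=U_{(S)},\qquad\eta=V_{(T)},\qquad\text{with }U_{(0)}=V_{(0)}=0.
\]
The expectation $\E$ and the norm $\|\cdot\|_2$ refer to $(S,T)$ only. We have $U_i\le\xi$ exactly when $R_{i1}\le S$, and $V_i\le\eta$ exactly when $R_{i2}\le T$. Thus $H_n(\xi,1)=S/n$, $H_n(1,\eta)=T/n$ and $\E H_n(\xi,\eta)=\hat C(\alpha,\hat\omega)$. This gives three exact equations:
\begin{equation}\label{eq:three}
\E H_n(\xi,\eta)=\alpha\beta,\qquad \E H_n(\xi,1)=\alpha,\qquad \E H_n(1,\eta)=\hat\omega.
\end{equation}
Since $C$ has uniform margins, $|\xi-S/n|$ and $|\eta-T/n|$ are at most $\|H_n-C\|_\infty$. The variances of $S/n$ and $T/n$ are at most $1/(4n)$. Therefore
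\begin{equation}\label{eq:near}
\|\xi-\alpha\|_2+\|\eta-\hat\omega\|_2\le2\|H_n-C\|_\infty+n^{-1/2}.
\end{equation}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{Th:main}}\label{App:main}

\noindent 1. Consistency.
\begin{proof}
By \eqref{eq:three}, \eqref{eq:lip} and \eqref{eq:near}, at all levels,
\[
|C(\alpha,\hat\omega)-\alpha\beta|\le\E|C(\alpha,\hat\omega)-H_n(\xi,\eta)|\le3\|H_n-C\|_\infty+n^{-1/2}.
\]
Suppose that $\|H_n-C\|_\infty\to0$, as is the case almost surely. If $(\alpha_k,\beta_k)\to(\alpha,\beta)$ in $K$ and $C(\alpha_k,v_k)-\alpha_k\beta_k\to0$, then every limit point of $(v_k)$ solves $C(\alpha,v)=\alpha\beta$. By (U), $v_k\to\omega(\alpha,\beta)$. The choice $v_k=\omega(\alpha_k,\beta_k)$ shows that $\omega$ is continuous on $K$. The choice $v_k=\hat\omega(\alpha_k,\beta_k)$, with any sample sizes $n_k\to\infty$, then shows that $\hat\omega\to\omega$ uniformly on the compact set $K$. The slopes of $\psi$ are bounded on $K$, so $\hat\iota^L\to\iota^L$ uniformly too.
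\end{proof}

\noindent 2. Asymptotic normality of $\hat\omega$.
\begin{proof}
Put $z_n=\sqrt n(\hat\omega-\omega)$. For a function $f$ on the unit square, put
\[
Lf(x,y)=f(x,y)-af(x,1)-bf(1,y).
\]
The function $B_n$ determines the points $(U_i,V_i)$ up to order, and hence determines $z_n$. Also $\min_Kb>0$ by continuity. By Donsker's theorem and the extended continuous mapping theorem, it suffices to prove a deterministic statement: if $B_n\to h$ uniformly along a sequence of samples with $n\to\infty$, and $h$ is continuous, then $z_n\to-Lh(\alpha,\omega)/b$ uniformly on $K$.

By \eqref{eq:three}, $\E\,LH_n(\xi,\eta)=\alpha\beta-a\alpha-b\hat\omega$, while $LC(\alpha,\omega)=\alpha\beta-a\alpha-b\omega$. Subtracting and writing $H_n=C+B_n/\sqrt n$, we get
\begin{equation}\label{eq:key}
-b\,z_n=\E\,LB_n(\xi,\eta)+\sqrt n\;\E\bigl[LC(\xi,\eta)-LC(\alpha,\omega)\bigr].
\end{equation}

Let $\rho=|\xi-\alpha|+|\eta-\omega|$. By \eqref{eq:near} and the argument for part 1,
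\begin{equation}\label{eq:rho}
\sqrt n\,\|\rho\|_2\le1+2\|B_n\|_\infty+|z_n|,\qquad\sup_K\|\rho\|_2\to0.
\end{equation}
The function $LC(x,y)=C(x,y)-ax-by$ has zero gradient at $(\alpha,\omega)$. Hence
\[
|LC(\xi,\eta)-LC(\alpha,\omega)|\le\rho\,\varepsilon(\rho),
\]
where $\varepsilon$ depends only on $C$ and $K$, is bounded by \eqref{eq:lip}, and satisfies $\varepsilon(r)\to\varepsilon(0)=0$ as $r\to0$. If $K$ is a single point, this is the definition of differentiability. Otherwise it follows from the mean value theorem, because $\nabla C$ is uniformly continuous near the compact set of points $(\alpha,\omega)$.

Let $m$ be the modulus of continuity of $h$ for the $\ell^1$ distance. Then \eqref{eq:key}, \eqref{eq:rho} and the Cauchy--Schwarz inequality give
\[
|b\,z_n+Lh(\alpha,\omega)|\le3\|B_n-h\|_\infty+3\,\E m(\rho)+\bigl(1+2\|B_n\|_\infty+|z_n|\bigr)\|\varepsilon(\rho)\|_2.
\]
Both $m$ and $\varepsilon$ are bounded and tend to zero at zero. By \eqref{eq:rho} and Chebyshev's inequality, $\E m(\rho)$ and $\|\varepsilon(\rho)\|_2$ therefore tend to zero uniformly on $K$. So the right side is $o(1)(1+|z_n|)$, uniformly on $K$. Since $\min_Kb>0$, it follows first that $\sup_K|z_n|$ stays bounded, and then that $z_n\to-Lh(\alpha,\omega)/b$ uniformly.
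\end{proof}

\noindent 3. The limit for $\hat\iota^L$.
\begin{proof}
By (U), $\omega=\beta$ exactly when $C(\alpha,\beta)=\alpha\beta$. In the first case, $|\omega-\beta|$ is thus bounded away from zero on $K$. By part 1, almost surely for all large $n$, the signs of $\hat\omega-\beta$ and $\omega-\beta$ agree on all of $K$, and then $\sqrt n(\hat\iota^L-\iota^L)=-z_n/\kappa$. In the second case $\sqrt n(\hat\iota^L-\iota^L)=\psi(z_n)$, because $\psi$ is positively homogeneous. Both are continuous maps of $z_n$, so part 2 applies.
\end{proof}

\noindent 4. The upper tail.
\begin{proof}
Changing the signs of the data turns rank $r$ into $n+1-r$, and $F_{n,n+1-r}(1-u)=1-F_{n,r}(u)$. The empirical beta copula of the reflected data at $(1-u,1-v)$ therefore equals $1-u-v+\hat C(u,v)$. This gives \eqref{eq:reflect} for the estimators.
\end{proof}

\subsubsection{Proof of Proposition \ref{Prop:hyp}}

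\begin{proof}
1. Suppose that the solutions form an interval $[\omega_-,\omega]$ with $\omega_-<\omega$. We have $\omega_-\ge\alpha\beta$, so $M(\alpha,v)>\alpha\beta$ and $C(\alpha,v)\ge\alpha\beta$ for all $v>\omega_-$. For $0<t<1$, every solution for the copula $(1-t)C+tM$ is then at most $\omega_-$. Letting $t\downarrow0$ contradicts continuity.

2. Since $W<M$ in the open square, some $D\in\{W,M\}$ differs from $C$ at $(\alpha,\omega)$. Let $\omega_t$ be the value of the functional at the copula $C+t(D-C)$. Differentiability gives $\omega_t-\omega=O(t)$ as $t\downarrow0$, and the defining equations give
\[
\frac{C(\alpha,\omega_t)-C(\alpha,\omega)}t=(C-D)(\alpha,\omega_t)\longrightarrow(C-D)(\alpha,\omega)\ne0.
\]
If $\partial_2C(\alpha,\omega)$ were zero, the left side would tend to zero.

3. Let $(U,V)$ have copula $C$. Let $D_t$ be the distribution function of the vector that equals $(tU,tU)$ with probability $t$ and $(t+(1-t)U,\,t+(1-t)V)$ otherwise, the choice being independent of $(U,V)$. Define $D'_t$ likewise from $(tU,1-tU)$ and $(t+(1-t)U,\,(1-t)V)$. Both are copulas. As $t\downarrow0$ both tend to $C$ point-wise, and hence uniformly by \eqref{eq:lip}. Yet at the levels $(t,1/2)$ their solutions are $t/2$ and $1-t/2$.
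\end{proof}

\subsubsection{Proofs of properties 1--6 of $\iota$}\label{App:struct}

\begin{proof}
Properties 3 and 6 hold because $\iota$ is a function of the solution of \eqref{eq:roots}. By definition, $C(\alpha,v)\le\alpha\beta$ exactly when $v\le\omega$. Since $\psi$ is strictly decreasing, one copula lies below another exactly when its $\iota^L$ does so at all levels. This proves property 1 and shows that $\iota^L$ determines the copula. The copulas $W$, $uv$ and $M$ have $\omega=1-\alpha+\alpha\beta$, $\beta$ and $\alpha\beta$, so $\iota^L=-1$, $0$ and $1$, which gives property 2. Comparing $C$ with the copulas of $(Y,X)$ and $(-X,-Y)$ gives properties 4 and 5. The upper tail follows from \eqref{eq:reflect}.
\end{proof}

\subsubsection{Proof of Corollary \ref{Cor:delta}}

\begin{proof}
Let $q_n(s)=V_{(\lceil ns\rceil)}$. Almost surely $Y_i=Q(V_i)$, so the empirical quantile function is $Q\circ q_n$. Hence $\hat\delta^L=\phi(\hat p)$ whenever the denominators are nonzero, where $\hat p=(q_n(\hat\omega),q_n(p_2),q_n(p_3),q_n(p_4))$. From $H_n(1,q_n(s))=\lceil ns\rceil/n$ we get, uniformly in $s\in(0,1)$,
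\begin{equation}\label{eq:q}
q_n(s)=s-n^{-1/2}B_n(1,q_n(s))+O(1/n).
\end{equation}
Thus $\hat p\to p$ uniformly on $K$, almost surely. The points $p$ form a compact subset of the open set $\{(w,y,s,t)\in(0,1)^4:s<y<t\}$, on which $\phi$ is continuous. This proves consistency.

Under the second set of hypotheses $\omega\ne\beta$, so $\phi$ is continuously differentiable near that compact set. Suppose that $B_n\to h$ as in part 2 of the theorem. By that part and \eqref{eq:q}, uniformly on $K$,
\[
\sqrt n(\hat p_1-p_1)\to-\frac{Lh(\alpha,\omega)}b-h(1,p_1),\qquad\sqrt n(\hat p_j-p_j)\to-h(1,p_j)\quad(j=2,3,4).
\]
The mean value theorem for $\phi$ and the extended continuous mapping theorem give the stated limit. For $\hat\delta^U$, reflection shifts each empirical quantile by at most one rank, which the term $O(1/n)$ in \eqref{eq:q} absorbs.
\end{proof}

\end{document}
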